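# Lower Bounds for Single-Path Throughput Maximization in General Interference Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Al-Ayyoub and Gupta approximate the single-path throughput of an $n$-node wireless network within a factor proportional to $D\log n$, where $D$ bounds the number of links that a path has in one interference neighborhood. We determine the optimal dependence on $D\ge 7$ for randomized quasi-polynomial-time algorithms. We take unit capacities, equally many radios per node and constant interference degree $c\ge3$, and we assume that 3SAT formulas of size $m$ need randomized time $2^{m^{\Omega(1)}}$. If $D$ refers to the paths of a supplied optimal LP solution, the best ratio is $\Theta(\min\{D,\log n\}\log n/\log\log n)$. If it refers to all paths and the network is acyclic, the best ratio is $\Theta(\log n\cdot\min\{\log(1+D/\log\log n),\ \log n/\log\log n\})$. For physical interference with background noise, the same assumption gives hardness $\Omega(\log^2 n/\log\log n)$ with one source-destination pair, uniform power and bounded node density in the plane. This rules out the noise-independent logarithmic ratio stated for that model.

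**Index Terms**—Single-path routing, wireless interference, hardness of approximation.

## 1 Introduction

How well can the throughput of a network be approximated when each flow must follow one path? In a wired network, the difficulty is that different paths collide. In a wireless network, a path also interferes with itself. Al-Ayyoub and Gupta [1] study this question as the single-path version of the joint routing, channel assignment, and scheduling (JRCAS) problem. For pairwise interference of constant degree, their Theorem 9 gives the ratio $O(DI_{\max}\log n)$. Here $I_{\max}$ is the largest number of interfaces at a node, and $D$ is the largest number of links of one path that conflict with a common link.

Three questions remain. *Firstly*, it is not known whether the losses $D$ and $\log n$ must multiply. *Secondly*, $D$ may be measured on the paths of the LP solution, which is all that the analysis in [1] needs, or on all paths of the network. It is not known whether the choice matters. *Thirdly*, Theorem 11 of [1] states a ratio for physical interference that is independent of power and noise, and is $O(\log n)$ for single-radio networks of bounded density. One may ask whether noise is really harmless.

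We answer these questions, the second for acyclic networks. Throughout, $L=\log_2 n$ and $\ell=\log_2 L$. Our hardness results assume Hypothesis H of Section 2, apply to randomized quasi-polynomial time, and use one channel and one interface per node. Our algorithms allow any number of channels and any common number of interfaces. Capacities are one, and in the first two items the interference degree is a constant $c\ge3$ and $D\ge7$.

- Suppose an optimal LP solution is supplied, and $D$ is measured on its paths. Then the best ratio is $\Theta(\min\{D,L\}\,L/\ell)$ (Theorems 1, 3 and 4). Thus, for every $D\le\log n$, the bound $D\log n$ can be improved by a factor $\log\log n$ and no more. In this range the matching algorithm runs in polynomial time.
- Suppose $D$ is measured on all paths, and the network is acyclic. Then the best ratio is $\Theta(L\min\{\log(1+D/\ell),\,L/\ell\})$ (Theorems 2, 3 and 4). The dependence on $D$ turns from linear to logarithmic at $D=\log\log n$.
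- For physical interference, no algorithm achieves $o(L^2/\ell)$ (Theorem 5). This holds for one pair, uniform power, and nodes in the plane that are more than half the transmission range apart. The instances use links very close to the noise limit.

We also obtain an unconditional result in the last setting. If every link has signal-to-noise ratio at least $1+\epsilon$ times the threshold, the worst ratio of multi-path to single-path throughput is $\Theta(\epsilon^{-2/\gamma})$, where $\gamma>2$ is the path-loss exponent (Theorem 6).

## 2 Models, Problem Description, and Related Work

**Network Model.** A network is a directed graph on $n$ nodes with unit link capacities. There are $K$ channels, and each node has $I$ interfaces, which may change channel in every time slot. The set of links entering or leaving $u$ is $N(u)$.

**Interference Models.** In the *pairwise* model, a conflict graph lists the pairs of links that cannot use the same channel at once. We assume that links sharing a node conflict. The set $C(e)$ consists of $e$ and the links conflicting with it. The *interference degree* $c$ is the largest number of mutually non-conflicting links in any $C(e)$.

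In the *physical* model, nodes are points of the plane with a common power $P_0$. The noise is $N_0>0$. The threshold $\beta>0$ and the path-loss exponent $\gamma>2$ are fixed rationals. We take the range $(P_0/\beta N_0)^{1/\gamma}$ as the unit of length, and every ordered pair within range is a link. The *margin* of a link $(u,v)$ is $\epsilon_{uv}=|uv|^{-\gamma}-1$. The SINR condition for $(u,v)$ then reads
$$\sum_{w}|wv|^{-\gamma}\le \epsilon_{uv}/\beta, \tag{1}$$
where $w$ ranges over the other active senders.

**Single-Path JRCAS Problem.** We are given distinct source-destination pairs and a fairness parameter $\psi\in[0,1]$. We must choose one path and a rate $F_i$ for each pair, with $F_i\ge\psi F_j$ for all $i,j$, so that the resulting link flow $f$ can be scheduled. The objective is to maximize $\sum_iF_i$.

In the pairwise model, the *loads* of $f$ are the numbers
$$\frac1{cK}\sum_{e'\in C(e)}f(e')\qquad\text{and}\qquad\frac1I\sum_{e'\in N(u)}f(e'). \tag{2}$$
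We use two facts from Section 3 of [1]. A schedulable flow has all loads at most 1. Conversely, if all loads are at most $B$, then $f/((c+2)B)$ can be scheduled: split evenly over the channels, it satisfies Equation 23 of [1]. By *the LP* we mean the maximization of the total rate over fair multi-path flows with loads at most 1. This is the LP of [1] with the channels summed.

*Definition 1:* ($D$-Certified and $D$-Bounded Instances.) A path is *$D$-light* if it has at most $D$ links in every $C(e)$. An instance is *$D$-certified* if it comes with an optimal LP solution, written as a weighted list of $D$-light paths. It is *$D$-bounded* if every simple path from a source to its destination is $D$-light. □

An algorithm for certified instances may use paths outside the list. Path decomposition turns a $D$-bounded instance into a $D$-certified one in polynomial time.

**Complexity Assumption.** *Hypothesis H:* for some $\epsilon_0>0$, no bounded-error randomized algorithm decides 3SAT formulas of size $m_0$ in time $O(2^{m_0^{\epsilon_0}})$.

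We call a satisfiable formula a yes-case and an unsatisfiable one a no-case. Two published reductions are used.

*Fact 1 [14].* For some constant $\delta>0$, a formula can be mapped in polynomial time to a graph with the following properties. In the yes-case it is 3-colorable. In the no-case, every 3-coloring leaves at least a $\delta$ fraction of its edges monochromatic.

*Fact 2 (Label Cover [2, 6, 16]).* For $0<\sigma\le1/2$, a formula can be mapped in time $m_0^{O(\log(1/\sigma))}$ to a simple biregular bipartite graph on $U\cup W$, with a map $\pi_{uw}:A\to A'$ on each edge. Degrees and alphabet sizes are $\sigma^{-O(1)}$. A labeling satisfies the edge $uw$ if $\pi_{uw}$ takes the label of $u$ to that of $w$. In the yes-case some labeling satisfies all edges. In the no-case none satisfies more than a $\sigma$ fraction. By duplicating labels, we may assume $|A|\ge1/\sigma$.

**Related Work.** For congestion in directed wired networks, randomized rounding gives the ratio $O(L/\ell)$ [15], and Chuzhoy et al. [5] prove a matching lower bound. Using inconsistent labels to make paths collide, as we do in Section 3.2, is a standard idea in that line of work.

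The closest results concern the robust shortest path problem, which asks for one path minimizing the largest of several costs. Kasperski and Zieliński prove nearly logarithmic hardness by recursive substitution [10] and study the flow LP [11]. Li, Xu and Zhang [12] obtain the ratio $O(L^2)$ in quasi-polynomial time, by rounding on a tree in the manner of [7]. Makarychev, Ovsiankin and Tani [13] save $\log\log n$ factors for $\ell_p$ objectives with a shallower recursion. Carlson, Makarychev and Mosenzon [3] prove hardness $\Omega(L^2/\ell^4)$ by a deterministic reduction.

Our gadget has the recursive shape of those in [3, 10]. Gaining a second logarithm from recursion goes back to [9], and moment recurrences related to Lemma 1 appear in [3, 13]. To our knowledge, the dependence on $D$ has not been determined before. It requires a gadget in which *every* route has a fair chance of a heavy load, while a fixed family of routes *never* exceeds that load by more than a constant factor. With $D$ unrestricted, our reduction sharpens the bound of [3] by a factor $\ell^3$, at the price of randomization.

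For physical interference, Chafekar et al. [4] avoid links near the noise limit by giving the optimum slightly less power. Halldórsson and Tonoyan [8] show that scheduling such weak links is as hard to approximate within a constant as general uniform-power scheduling. We use weak links to realize arbitrary collision domains in the plane.

## 3 Lower Bounds with Pairwise Interference

**Overview of the Approach.** We first build a gadget in which any route interferes with itself about $SH$ times with probability $\mathrm e^{-O(S)}$. Label Cover then makes $t$ different pairs do so in the same collision domain. The gap is of order $SHt$. Here $t$ is a positive integer, $S\ge1$ is a power of two, and $H$ is an integer with $1\le H\le 2^S$. Put $h=H+\log_2S$.

### 3.1 A Gadget for Self-Interference

**Tests.** Take the graph of Fact 1, and complete each edge to a triangle with a new vertex. Let $[m]$ be the resulting vertex set. An *option* is a pair $(v,b)\in[m]\times[3]$.

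A *triple test* picks a uniform original edge and a uniform color $b$. It consists of the three options $(v,b)$ with $v$ in the triangle of that edge. A *pair test* is drawn in the same way but omits the new vertex.

For a coloring $\chi$, let $X$ be the number of options in the test of the form $(v,\chi(v))$. For a triple test, $\mathbf E X=1$. If $\chi$ is proper, then $X\le1$ for both tests. In the no-case, every $\chi$ has $\Pr[X\ge2]\ge p:=\delta/3$ for both tests.

**Wires and Routes.** The graph $G_0$ is one directed edge, called a *wire*. The graph $G_j$ consists of $m$ stages in series. Stage $v$ consists of three parallel copies of $G_{j-1}$, named $(v,1),(v,2),(v,3)$. The gadget is $G_h$.

A *route* is a path between the two terminals. A route of $G_j$ is given by a coloring $\chi$ and a route in each copy $(v,\chi(v))$.

For $(b_1,\dots,b_h)\in[3]^h$, the *planted route* uses the constant coloring $b_j$ in every copy of $G_j$ that it enters. The $3^h$ planted routes partition the wires.

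**Probes.** A *probe* is a random set of wires. The probe of $G_0$ is its wire. To probe $G_j$, draw a test and take the union of independent probes of the copies that it names. We use a triple test if $j\le H$ and a pair test if $j>H$.

A probe of $G_h$ has $S3^H\le3^h$ wires. A route that uses only proper colorings meets every probe at most once.

Write $(j)_r=j(j-1)\cdots(j-r+1)$, with $(j)_0=0^0=1$.

*Lemma 1:* Let $j\le H$, let $P$ be a route of $G_j$, and let $Z$ be the number of its wires in a probe. For every $r\ge1$:

(a) $\mathbf E\binom Zr\le j^{r-1}$;

(b) in the no-case, $\mathbf E\binom Zr\ge p^{r-1}(j)_{r-1}$.

*Proof:* Let $\phi_P(z)=\mathbf E(1+z)^Z-1$, and let $\preceq$ compare power series coefficientwise. For $j=0$ we have $\phi_P=z$, and both claims hold. For $j\ge1$, independence gives
$$1+\phi_P=\mathbf E\prod_{P'}(1+\phi_{P'}),$$
where $P'$ ranges over the $X$ subroutes of $P$ in copies named by the test.

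For (a), induction gives $\phi_{P'}\preceq\Phi:=z/(1-(j-1)z)$. Since $X\le3$, both $\binom X2$ and $\binom X3$ are at most $X$, and $\mathbf EX=1$. Hence
$$\phi_P\preceq\Phi+\Phi^2+\Phi^3\preceq\frac{\Phi}{1-\Phi}=\frac z{1-jz}.$$

For (b), induction gives $\phi_{P'}\succeq\Psi:=\sum_{r\ge1}p^{r-1}(j-1)_{r-1}z^r$. Thus $\phi_P\succeq\Psi+p\Psi^2$. We have $(x)_a(x)_b\ge(x)_{a+b}$ for integers $x\ge0$. So for $r\ge2$ the coefficient of $z^r$ is at least
$$p^{r-1}\big[(j-1)_{r-1}+(r-1)(j-1)_{r-2}\big]=p^{r-1}(j)_{r-1}.$$
The coefficient of $z$ is at least 1. ■

*Lemma 2:* There are constants $a_1\in(0,1)$ and $a_2$ such that, in the no-case, every route $P$ of $G_h$ and a random probe $T$ satisfy
$$\Pr\big[|P\cap T|\ge a_1SH\big]\ge2\mathrm e^{-a_2S}.$$

*Proof:* Let $r=\min\{S,H\}$, so that $H\le2^r$. First consider a route of $G_H$. Let $Z$ be as in Lemma 1, and put $Y=\binom Zr$. Since $(H)_i\ge(H/\mathrm e)^i$ for $i\le H$, we have $\mathbf EY\ge(pH/\mathrm e)^{r-1}$.

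A set of size $i$ is the union of at most $3^i$ ordered pairs of subsets. Therefore
$$\mathbf EY^2\le\sum_{i=r}^{2r}3^iH^{i-1}\le2\cdot9^rH^{2r-1}.$$
The Paley–Zygmund inequality gives
$$\Pr[Y\ge\mathbf EY/2]\ge\frac{(p/\mathrm e)^{2r-2}}{8\cdot9^rH}\ge\mathrm e^{-O(r)}.$$
On this event,
$$(\mathrm eZ/r)^r\ge Y\ge\tfrac12(pH/\mathrm e)^{r-1}\ge\tfrac1H(pH/\mathrm e)^r\ge\big(pH/(2\mathrm e)\big)^r.$$
So $Z\ge a_1rH$, where $a_1=p/(2\mathrm e^2)$.

Now expose the $S-1$ pair tests of $T$ from the top down. With probability at least $p^{S-1}$, each names two copies entered by $P$. Then $P$ enters all $S$ probed copies of $G_H$. Choose $\lceil S/r\rceil$ of them. The event above occurs in all of these with probability at least $\mathrm e^{-O(S)}$, and then $|P\cap T|\ge a_1SH$. ■

**Trimmed Probes.** Let $a_3$ be a large constant. To *trim* a probe $T$, delete $T\cap\Pi$ for every planted route $\Pi$ with $|T\cap\Pi|>a_3SH$. This protects the planted routes, and the next lemma shows that it gives no route much relief.

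*Lemma 3:* In the no-case, every route $P$ of $G_h$ has at least $a_1SH$ wires in a trimmed probe with probability at least $\mathrm e^{-a_2S}$.

*Proof:* Fix a wire $x$, and let $\Pi$ be its planted route. The event $x\in T$ is determined by the tests of the copies containing $x$. Condition on these tests and on all pair tests, in any way that puts $x$ in $T$. Then $T\setminus\{x\}$ is a union of independent probes of at most $2H+S$ copies, each of level at most $H$.

In each such copy, $\Pi$ is either absent or a route. At $z=1/(2H)$, Lemma 1(a) bounds the corresponding $\mathbf E(1+z)^Z$ by $1+1/H$. Hence
$$\mathbf E\big[(1+z)^{|T\cap\Pi|}\,\big|\,x\in T\big]\le\tfrac32(1+1/H)^{2H+S}\le12\cdot2^S.$$
Since $(1+z)^H\ge3/2$, the conditional probability that $x$ is deleted is at most $12\cdot2^S(2/3)^{a_3S}$.

Also $\sum_{x\in P}\Pr[x\in T]\le S$, by Lemma 1(a) with $r=1$. So $P\cap T$ loses a wire with probability at most $12S\,2^S(2/3)^{a_3S}$. For a suitable constant $a_3$, this is at most $\mathrm e^{-a_2S}$ for all $S\ge1$. Subtract it from the bound of Lemma 2. ■

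### 3.2 The Network

Apply Fact 2 to the same formula, with $\sigma=1/(2t^2SH)$. Put $\rho=a_1SHt$. The construction has four steps.

1) For each $u\in U$, create a separate component with one source-destination pair. It consists of one lead-in link, followed by $|A|$ parallel gadgets named $(u,\alpha)$ for $\alpha\in A$.

2) Call $t$ gadgets $(u_1,\alpha_1),\dots,(u_t,\alpha_t)$ a *clash* if the $u_i$ are distinct neighbors of some $w\in W$ and the labels $\pi_{u_iw}(\alpha_i)$ are all different. Let $Q\ge1$ be an upper bound on the number of clashes, with $Q\le|W|\sigma^{-O(t)}$.

3) For each clash, draw independently
$$k=\big\lceil \mathrm e^{a_2St}\big(t(3m)^h+\ln(10Q)\big)\big\rceil$$
*zones*. A zone is the union of independent trimmed probes of the $t$ gadgets.

4) Replace each wire by a directed path. This path has two plain links, and one further link for each zone containing the wire. Two links conflict if they belong to the same zone or share a node.

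Take $K=I=1$. The network is acyclic. Each $C(e)$ is covered by three cliques, so $c\le3$. We add a constant-size component without traffic to make $c=3$.

*Lemma 4:* The instance is $(S3^H+4)$-bounded. The planted routes make it $(a_3SH+4)$-certified.

*Proof:* A simple path has at most four links at the endpoints of a given link. It passes through one gadget, in which a zone has at most one probe. This gives the first claim. By trimming, it also shows that the planted routes are $(a_3SH+4)$-light.

Let each pair spread rate $1/2$ evenly over its $|A|3^h$ planted routes. A zone has at most $t3^h$ links, and $|A|\ge t$. So the flow in a zone is at most $1/2$. The flow in any $N(v)$ is at most 1, and thus the flow in any $C(e)$ is less than 3. This solution is feasible for the LP.

It is also optimal. The head of a lead-in link both receives and forwards all traffic of its pair, so every rate is at most $1/2$. ■

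*Lemma 5:* (a) In the yes-case, there is one path for each pair such that these paths together meet every zone at most once.

(b) In the no-case, the following holds with probability at least $0.9$. Whenever more than $|U|/(2\rho)$ pairs each choose a path, some zone contains at least $\rho$ wires of these paths.

*Proof:* (a) Send each pair through the gadget given by a satisfying labeling, and use a proper coloring throughout that gadget. At most one gadget of any clash is used, since two used gadgets would project to the same label. Its route meets a probe at most once.

(b) Fix a clash and a route in each of its gadgets. By Lemma 3, each of its zones contains at least $\rho$ wires of these routes with probability at least $\mathrm e^{-a_2St}$. A gadget has $(3m)^h$ wires, so there are at most $Q2^{t(3m)^h}$ choices of clash and routes. By the choice of $k$, with probability at least $0.9$ every choice has such a zone.

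Now let the pairs in $U'\subseteq U$ choose paths, and hence labels. Suppose that their gadgets contain no clash. Then each $w$ receives fewer than $t$ different projections from $U'$. Labeling $w$ with the most frequent one satisfies at least a $|U'|/(t|U|)$ fraction of all edges. Hence $|U'|\le\sigma t|U|\le|U|/(2\rho)$. ■

**The Throughput Gap.** In the yes-case, only consecutive links of the chosen paths conflict. Two slots then give every pair rate $1/2$, which is fair for every $\psi$. The throughput is $|U|/2$.

In the no-case, assume the event of Lemma 5(b). The flow in a zone cannot exceed 1, so at most $|U|/(2\rho)$ pairs have rate above $1/\rho$. Every rate is at most 1, so the throughput is at most $3|U|/(2\rho)$. The two cases differ by a factor of at least $\rho/3$.

**Size of the Reduction.** Consider an algorithm running in time $2^{O(L^\kappa)}$, where $\kappa\ge1$. Fix $0<\theta<\min\{1,\epsilon_0/\kappa\}$. Set $L=\lceil m_0^\theta\rceil$ and $n=2^L$, so that $\log_2m_0\le\ell/\theta$. For a small constant $\eta>0$, we use parameters satisfying
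$$t=\lfloor\eta L/\ell\rfloor,\qquad S\le2\ell,\qquad H\le\min\{2^S,\eta L/\ell\}. \tag{3}$$
Then $\log(1/\sigma)=O(\ell)$. The logarithm of the network size is
$$O\big(St+t\ell+(h+\ell)\log m_0\big)=O\big((\eta L+\ell^2)/\theta\big).$$
Choose $\eta$ so that the size is at most $n^{1/4}$ for large $m_0$, and pad the network to $n$ nodes. The construction takes time polynomial in $n$.

An approximation ratio $o(\rho)$ would now decide 3SAT with bounded error in time $2^{O(m_0^{\theta\kappa})}$, contrary to H. Note that $\rho=\Omega(SHL/\ell)$.

In the next two theorems, $D=D(n)\ge7$ is any integer function computable in time polynomial in $n$, and $\psi\in[0,1]$ is arbitrary.

*Theorem 1:* Under H, no randomized quasi-polynomial-time algorithm approximates single-path JRCAS on $D$-certified instances within $o(\min\{D,L\}\,L/\ell)$. This holds for acyclic networks with $c=3$ and $K=I=1$.

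*Proof:* Put $y=\max\{1,(D-4)/a_3\}$. Let $S$ be the largest power of two not exceeding $\min\{y,2\ell\}$, and let $H=\lfloor\min\{y/S,\eta L/\ell\}\rfloor$.

If $y\le2\ell$, then $H=1$. Otherwise $S>\ell$, and so $2^S>L$. In both cases (3) holds and $SH=\Omega(\min\{D,L\})$.

By Lemma 4 the instance is $D$-certified. If $y>1$, this is because $a_3SH+4\le D$. If $y=1$, it is because $S3^H+4=7$. ■

*Theorem 2:* Under H, no randomized quasi-polynomial-time algorithm approximates single-path JRCAS on $D$-bounded instances within $o(L\min\{\log(1+D/\ell),\,L/\ell\})$. This holds for acyclic networks with $c=3$ and $K=I=1$.

*Proof:* Put $y=(D-4)/3$, choose $S$ from $y$ as before, and let
$$H=\lfloor\min\{1+\log_3(y/S),\ \eta L/\ell\}\rfloor.$$
Again (3) holds, and $S3^H+4\le D$.

If $y\le2\ell$, then $\rho=\Omega(DL/\ell)$. Otherwise $S>\ell$, so $\rho=\Omega(HL)$, and $H=\Omega(\min\{\log(1+D/\ell),L/\ell\})$. ■

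## 4 Matching Algorithms with Pairwise Interference

In this section $K$ and $I$ are arbitrary. Every nonempty $N(u)$ lies in some $C(e)$. Hence a $D$-light path has at most $D$ links in each sum of (2). For the same reason, loads at most 1 force $F_i\le\min\{I,cK\}$. So one link of one path adds at most 1 to any load.

### 4.1 Rounding the Given Paths

As in [1], let each pair choose one of its LP paths independently, with probability proportional to its flow. The pair sends its whole LP rate on that path. Unlike [1], we spread this flow over all channels.

*Theorem 3:* After scaling, the above polynomial-time algorithm is $O(cDL/\ell)$-approximate on $D$-certified instances with high probability.

*Proof:* Each load is a sum of independent variables in $[0,D]$ and has mean at most 1. By the Chernoff bound, it exceeds $xD$ with probability at most $(\mathrm e/x)^x$ for $x\ge\mathrm e$. There are at most $2n^2$ loads, so some $x=O(L/\ell)$ suffices for all of them. Divide all rates by $(c+2)xD$, which preserves fairness. ■

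### 4.2 Rounding on a Tree

We use the tree LP and rounding of [12], with a shallow recursion as in [13]. The new part is Lemma 6(b), which replaces the depth of the tree by a function of $D$.

**Rates.** Discard pairs without a path; if there is one and $\psi>0$, the optimum is zero. Serving one link at a time gives every pair rate $n^{-3}$. We can therefore guess a power of two $F$ such that the largest rate of an optimal solution lies in $[F,2F)$.

The *allowed rates* are the multiples of $F/n^3$ in $[\psi F,2F]$. Rounding the optimal rates up to allowed rates adds at most 1 to each load. From now on we halve all loads. Then the rounded optimum has loads at most 1, and one link at an allowed rate adds at most 1 to a load.

**The Tree.** Let $b=\lceil L\rceil$ and $J=\lceil\log_bn\rceil=O(L/\ell)$. We build an AND/OR tree.

- The root is an AND over the pairs.
- A pair $(s_i,d_i)$ is an OR over the allowed rates. Each rate leads to a vertex labeled $(s_i,d_i,J)$.
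- For $j\ge1$, a vertex $(u,v,j)$ is an OR over all node sequences $u=u_0,\dots,u_b=v$. Each sequence is an AND with children $(u_{i-1},u_i,j-1)$ for $1\le i\le b$.
- A leaf $(u,v,0)$ is valid if $(u,v)$ is a link or $u=v$.

A *completion* of a vertex selects one child at each selected OR, all children at each selected AND, and only valid leaves. We delete subtrees whose roots have no completion. A completion of a pair is a rate together with a walk. The tree has size $2^{O(L^3)}$.

**LP and Rounding.** Give each vertex $z$ a variable $x_z\ge0$, equal to 1 at the root. The children of an OR sum to their parent, and the children of an AND equal their parent. For a given load, let $a(y)\in[0,1]$ be the contribution of the leaf $y$. For every load and every $z$, require
$$\sum_{\text{leaves }y\text{ under }z}a(y)x_y\le x_z.$$
Maximize the total rate. The rounded optimum is a feasible 0/1 solution.

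Now sample a completion from the top down. At each OR $z$, independently choose the child $z'$ with probability $x_{z'}/x_z$.

Fix a load. Conditioned on reaching a vertex, let $Z$ be the contribution of its subtree, and let $\mu=\mathbf EZ$. The LP ensures $\mu\le1$. For a fixed $\lambda>0$, say that the vertex *has slope $g$* if $\mathbf E\,\mathrm e^{\lambda Z}\le1+g\mu$.

*Lemma 6:* (a) If $\mathrm e^\lambda-1=1/(J+1)$, every pair has slope 1.

(b) Let the instance be acyclic and $D$-bounded, with $D\ge\ell$. Put $r=\lceil\log_2(D/\ell)\rceil$. If $\mathrm e^\lambda-1=1/(r+1)$, every pair has slope $L$.

*Proof:* By convexity, a leaf has slope $\mathrm e^\lambda-1$. An OR has any slope shared by its children.

(a) Suppose the children of an AND have slope $1/q$, where $q\ge2$. Then
$$\mathbf E\,\mathrm e^{\lambda Z}\le\mathrm e^{\mu/q}\le1+\mu(\mathrm e^{1/q}-1)\le1+\frac{\mu}{q-1}.$$
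There are $J$ levels of AND vertices under a pair.

(b) Let $M$ be the largest number of leaves with $a(y)>0$ in a completion of the vertex. This number is additive at an AND, and is a maximum at an OR. Vertices with $M=0$ contribute nothing and may be ignored. Define the nondecreasing function
$$g(M)=\begin{cases}1/(r+1-\lfloor\log_2M\rfloor),&1\le M<2^r,\\ 2^{\lfloor M/2^r\rfloor}-1,&M\ge2^r.\end{cases}$$
We show by induction that each vertex has slope $g(M)$. This is clear for leaves, since $g(1)=1/(r+1)$, and for OR vertices.

At an AND, merge the children two at a time. Suppose the two parts have parameters $M_1\ge M_2$ and means $\mu_1,\mu_2$, with $\mu_1+\mu_2\le1$. Write $g_i=g(M_i)$. By independence, the exponential moment of their union is at most
$$(1+g_1\mu_1)(1+g_2\mu_2)\le1+(\mu_1+\mu_2)\max\{g_1,\ g_2(1+g_1)\}.$$
It remains to check that $g_2(1+g_1)\le g(M_1+M_2)$.

- If $M_2\ge2^r$, then $(1+g_1)(1+g_2)\le1+g(M_1+M_2)$, which suffices.
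- If $M_2<2^r$ and $\lfloor\log_2M_2\rfloor<\lfloor\log_2M_1\rfloor$, then $1/g_2\ge1+1/g_1$. So $g_2(1+g_1)\le g_1$.
- Otherwise $g_1=g_2=1/q$ with $q\ge2$, and $\lfloor\log_2(M_1+M_2)\rfloor$ exceeds $\lfloor\log_2M_1\rfloor$. So $g_2(1+g_1)\le1/(q-1)\le g(M_1+M_2)$.

In an acyclic network every walk is a simple path, so a pair has $M\le D$. Finally, $g(D)\le2^\ell=L$. ■

*Theorem 4:* Single-path JRCAS has a randomized quasi-polynomial-time $O(cL^2/\ell)$-approximation. On acyclic $D$-bounded instances, it also has one with ratio $O(cL\log(1+D/\ell))$.

*Proof:* For $D<\ell$, the second claim follows from Theorem 3. In the remaining cases use Lemma 6. The pairs are sampled independently, and their means sum to at most 1. So each load $Z$ has $\mathbf E\,\mathrm e^{\lambda Z}\le\mathrm e^L$. By Markov's inequality, with probability at least $23/24$ all loads are at most
$$B=\big(L+\ln(48n^2)\big)/\lambda.$$
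This is $O(L^2/\ell)$ in case (a), and $O(L\log(1+D/\ell))$ in case (b).

The sampled total rate $\Sigma$ is a sum of independent variables in $[0,2F]$. Its mean is at least the optimum, and hence at least $F$. Therefore $\mathbf E\Sigma^2\le3(\mathbf E\Sigma)^2$. By the Paley–Zygmund inequality, $\Sigma\ge\mathbf E\Sigma/2$ with probability at least $1/12$.

Both events hold with probability at least $1/24$, which repetition amplifies. Shorten the walks to paths. Cap the rates at $F$, which restores fairness and loses at most a factor two. Finally, divide the rates by $2(c+2)B$. ■

## 5 Lower Bounds with Physical Interference

In this section $K=I=1$. We call a network *separated* if all distances between nodes exceed $1/2$. Its link lengths then lie within a factor two of each other.

### 5.1 Collision Domains from Weak Links

*Lemma 7:* Let $0<\epsilon\le1$. In a separated network, all links of margin at least $\epsilon$ can be served in $O(\epsilon^{-2/\gamma})$ slots.

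*Proof:* Color the unit squares of the plane with period $q\ge4$ in both directions. Each square contains the senders of $O(1)$ links. In one slot, activate at most one link from each square of one color. The left side of (1) is then at most $\sum_{i\ge1}8i(qi/2)^{-\gamma}=O(q^{-\gamma})$. Some $q=O(\epsilon^{-1/\gamma})$ makes this at most $\epsilon/\beta$, and $O(q^2)$ slots suffice. ■

**Grid Networks.** Take any subgraph of the square grid with edge length 3. Place nodes along each of its edges at offsets $0,\frac34,\frac32,\frac94,3$. Since $\frac34\sqrt2>1$, two nodes are within range exactly when they are consecutive on an edge.

To *weaken* an edge, move its middle node to offset $\frac34+\xi$, where $\frac34<\xi<1$. This creates one *weak* link of length $\xi$, in both directions. The communication graph is unchanged and the network remains separated. All other links have length at most $3/4$, so $O(1)$ slots serve them all by Lemma 7.

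Given a large $R$, choose a rational $\xi$ with
$$\tfrac12R^{-\gamma}\le(\xi^{-\gamma}-1)/\beta\le R^{-\gamma}.$$

*Lemma 8:* Suppose the weak links lie in numbered clusters of diameter less than $R$, and clusters $i$ and $j$ are at least $3R|i-j|$ apart. Then two weak links of one cluster cannot be active together. Any set of weak links with at most one per cluster can be served in one slot.

*Proof:* A second sender in the same cluster contributes more than $R^{-\gamma}$ to (1). One sender in each other cluster contributes in total at most $2\sum_{i\ge1}(3Ri)^{-\gamma}<\frac12R^{-\gamma}$. ■

### 5.2 Hardness for One Pair

**Layers.** Take the graph of wires and its zones from Steps 1–3 of Section 3.2. Use $\ell<S\le2\ell$ and $H=\lfloor\eta L/\ell\rfloor$, so that $\rho=\Omega(L^2/\ell)$. Remove the lead-in links, and join the components in series. This leaves one source-destination pair.

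The wires form $\Lambda=|U|m^h$ consecutive layers, with $\omega=|A|3^h$ wires in each. Order a layer lexicographically by gadget label and then by the colors of the enclosing copies, from the outermost inward.

Wires of two consecutive layers meet exactly when their indices share a prefix of a certain length, which depends only on the two layers. Thus, at each boundary, $[\omega]$ is partitioned into intervals. The wires of both layers with indices in one interval meet at one vertex.

**Layout.** Let $R=3\Lambda\omega$. We fold the layers onto the grid.

1) Draw every wire as a horizontal segment in its own grid row, with a common horizontal extent. Give each layer $\omega$ consecutive rows. Stack the layers in order, reversing the index order in even layers.

2) Connect layers $i$ and $i+1$ on the right if $i$ is odd, and on the left if $i$ is even. For each interval, join the ends of its wires in each layer by a vertical segment. Then join these two segments by a U-shaped track outside the wires. The two orders are mirror images, so the tracks nest without meeting.

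3) Join the free ends of the first layer by a vertical segment containing the source. Do the same at the last layer for the destination.

4) Assign each zone a column of horizontal grid edges, with consecutive columns $6R$ apart. In that column, weaken the edges of exactly those wires that belong to the zone.

The number of nodes is at most a constant times the cube of the original size. It is thus $O(n^{3/4})$, and we pad with distant isolated nodes. The columns are clusters satisfying Lemma 8.

*Theorem 5:* Under H, no randomized quasi-polynomial-time algorithm approximates single-path JRCAS with physical interference within $o(L^2/\ell)$. This holds for separated networks in the plane with uniform power, positive noise, $K=I=1$, and one source-destination pair.

*Proof:* In the yes-case, Lemma 5(a) gives a path with at most one weak link per cluster. One slot serves its weak links, and $O(1)$ slots serve the rest. Its rate is $\Omega(1)$.

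For the no-case, consider any source-destination path in the layout. The wires that it traverses contain a simple terminal-to-terminal path of the underlying undirected series-parallel graph. By induction on the series and parallel compositions, such a path follows the original directions. It therefore consists of one route for each $u\in U$.

On the event of Lemma 5(b), the path has at least $\rho$ weak links in one cluster. Its rate is then at most $1/\rho$. The running-time argument of Section 3.2 completes the proof. ■

### 5.3 Single-Path versus Multi-Path Throughput

The next example realizes with weak links the usual parallel-paths gap of the flow LP (cf. [11, 12]).

For a large integer $q$, a *snake* is a grid path that winds through $q$ rows of $q$ horizontal edges each. Weaken all $q^2$ of these edges. Put $R=6q$. Place $q^2$ snakes side by side at horizontal period $6R$, each joining an upper horizontal bus to a lower one. The source lies on the upper bus and the destination on the lower. The network has $\Theta(q^4)$ nodes.

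*Theorem 6:* Consider separated networks with one pair, $K=I=1$, and all margins at least $\epsilon$. As $\epsilon\to0$, the largest ratio of multi-path to single-path throughput is $\Theta(\epsilon^{-2/\gamma})$. It is attained within a constant factor by networks in which the ratio is $\Omega(\sqrt n)$.

*Proof:* The multi-path rate is at most 1. By Lemma 7, every path supports rate $\Omega(\epsilon^{2/\gamma})$. This gives the upper bound.

For the lower bound, take the example with the largest $q$ such that $\beta(6q)^{-\gamma}/2\ge\epsilon$. The snakes are clusters satisfying Lemma 8. Every path crosses a whole snake, so its rate is at most $q^{-2}$.

Now send one unit through each snake. The weak links take $q^2$ slots in all. Every other link carries at most $q^2$ units, so these links take $O(q^2)$ slots. The multi-path rate is $\Omega(1)$. Finally, $q^2=\Theta(\epsilon^{-2/\gamma})=\Theta(\sqrt n)$. ■

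**Consequences for the Weight-Based Algorithm.** On separated networks, the bound that [1] gives for its parameter $\mathcal C$ is a constant. With Equation 36 of [1], its Theorem 11 then promises a single-path rate within $O(\log n)$ of an LP value that is at least the multi-path optimum.

Theorem 6 shows that such a path need not exist. Theorem 5 shows that, under H, no other efficient algorithm achieves this ratio even against the single-path optimum. The placement argument in [1] treats each link as tolerating total interference weight 1, while a weak link tolerates almost none. The length-class bound of [1], which is allowed to depend on the noise, is not contradicted.

## 6 Conclusions

Under Hypothesis H, the losses $D$ and $\log n$ in single-path rounding must multiply, up to a factor $\log\log n$, for all $D\le\log n$. In acyclic networks, a bound on all paths is more useful than a bound on the LP paths once $D$ is well above $\log\log n$. With background noise, hardness $\Omega(\log^2n/\log\log n)$ already occurs for one flow in the plane.

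Three questions are left open. We do not know whether the logarithmic dependence on $D$ extends to networks with cycles. We have not shown that the ratios of Theorem 4 can be reached in polynomial time. We also give no algorithm matching Theorem 5.
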